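\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\SR}{\mathfrak{R}}
\newcommand{\MULog}{\textnormal{\textsc{MULog}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Curvature on the Whole Confidence Set:\\
A Short Proof of Minimax Simple Regret in Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Liu, Bakhtiari, Ayoub, Hao and Szepesv\'ari that the algorithm \MULog{} has simple regret $\tilde O(d/\sqrt{\kappa_*T})$ in logistic bandits, with high probability. We give a short, self-contained proof for the same algorithm and the same tuning. The main observation is that the algorithm's design matrix lies below the Hessian of the loss on the entire confidence set, so a midpoint inequality bounds the diameter of that set. An arcsine change of variable turns this diameter into regret, and a determinant calculation finishes the proof. Probability enters once, through Ville's inequality. The resulting bound is also sharper: its lower-order term decays as $1/T$ rather than $T^{-3/4}$, and its leading term is free of the elliptical-potential logarithm.
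\end{abstract}

\section{Introduction}

We consider pure exploration in logistic bandits \citep{filippi2010}. A learner tries $T$ actions with features in $\RR^d$, sees a binary reward for each, and then recommends one action. Its simple regret is the amount by which the mean reward of that action falls short of the best.

\citet{liu2026} identified the minimax rate for this problem as $d/\sqrt{\kappa_*T}$, up to logarithms and lower-order terms, where $1/\kappa_*$ is the reward variance of the best action. Their lower bound is an application of Assouad's method. The substantial part is the upper bound, their Theorem~2, for a maximum-uncertainty algorithm called \MULog.

Their proof, the only one we know of, measures estimation error with the Hessian at the true parameter. To do so it imports the self-normalized Bernstein inequality of \citet{faury2020}, along with the convex confidence set and the self-concordance matrix comparisons of \citet{abeille2021}. It splits the regret into four Taylor terms, bounds them with elliptical potentials for two different design matrices, and finally solves an inequality in which the regret appears on both sides.

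All of this can be avoided by working only with the matrix $L_t$ that the algorithm maintains. This matrix weights each sample by the smallest slope allowed by the confidence set of its round. The sets are nested and convex, so the loss is strongly convex in the $L_t$-norm throughout the current set. The loss is also nearly minimal throughout that set. Hence the set is small, whatever the rewards were. Next, the uncertainty score of \MULog{} contains the square root of the sigmoid's slope, which is the derivative of the arcsine transform of the mean. On that scale the score bounds the prediction error with no remainder term.

Several ingredients are borrowed. The algorithm and the use of its decreasing uncertainty are due to \citet{liu2026}, who follow \citet{zanette2021} in the linear case. The matrix $L_t$ and its role as a lower bound on Hessians go back to \citet{faury2020}. The closest analysis in spirit is that of \citet{lee2024} for cumulative regret, which also uses the least slope over confidence sets to bypass self-concordance comparisons. Our coverage lemma is the standard Gaussian-mixture argument \citep{kakade2005,clerico2025,kirschner2025}. Comparing slopes once the logits are known to within a constant is as in \citet{faury2022}, and the determinant telescoping is as in \citet{abbasi2011}. The arcsine transform is classical \citep{anscombe1948}; related Hellinger-type inequalities underlie the first-order bounds of \citet{foster2021}. Finally, our $O(d/T)$ bound on the squared uncertainty is a finite-time relative of the convergence of greedy optimal designs \citep{wynn1970,freise2019}. None of these results is used as a black box.

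\textbf{This paper contributes the following.}
\textbf{First,} we prove the \MULog{} theorem from Ville's inequality, calculus and linear algebra (Appendices~\ref{app:conf} and~\ref{app:proof}).
\textbf{Second,} the proof applies to any sufficiently large confidence radius. With the original tuning it improves on the explicit bound of \citet{liu2026}, and with a simpler tuning it gives a leading term with an absolute constant (Corollary~\ref{cor:tuning}).
\textbf{Third,} to make the minimax statement self-contained, we include a condensed version of their lower-bound argument, for which we claim no new idea. We do not treat their second, randomized algorithm.

\section{Preliminaries}

\subsection{Notation}

We write $\mathbb B_d(S)$ for the closed Euclidean ball of radius $S$, $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the semidefinite order. For a positive definite $d\times d$ matrix $M$, the AM--GM inequality gives
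\begin{equation}\label{eq:amgm}
\log\det M\le d\log(\tr M/d).
\end{equation}
The sigmoid is $\mu(z)=1/(1+e^{-z})$, with slope $\dot\mu=\mu(1-\mu)\le1/4$. The derivative of $\log\dot\mu$ is $1-2\mu\in[-1,1]$, so
\begin{equation}\label{eq:slope}
\dot\mu(z)\le e^{|z-z'|}\,\dot\mu(z').
\end{equation}
We use the inequality of \citet{ville1939}: a nonnegative martingale with $M_1=1$ satisfies $\mathbb P(\exists t:M_t\ge1/\delta)\le\delta$.

\subsection{Problem Setup}

The learner knows an action set $\cA$, possibly infinite, and a feature map $\phi:\cA\to\RR^d$. In round $t\le T$ it chooses $A_t$ and observes a reward $X_t\in\{0,1\}$ with conditional mean $\mu(x_t^\top\theta_*)$, where $x_t=\phi(A_t)$ and $\theta_*$ is unknown. Let $a_*$ be an optimal action. The simple regret of a recommendation $\hat a$ is
\[
\SR(\hat a)=\mu(\phi(a_*)^\top\theta_*)-\mu(\phi(\hat a)^\top\theta_*)\in[0,1].
\]

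\begin{assumption}\label{ass:feature}
The feature radius $r:=\sup_{a}\|\phi(a)\|$ is at most $1$.
\end{assumption}
\begin{assumption}\label{ass:param}
The learner is given $S>0$ with $\theta_*\in\mathbb B_d(S)$.
\end{assumption}

The local and global inverse slopes are
\[
\kappa_*=\frac1{\dot\mu(\phi(a_*)^\top\theta_*)},\qquad
\kappa=\sup_{a\in\cA,\ \theta\in\mathbb B_d(S)}\frac1{\dot\mu(\phi(a)^\top\theta)}=2+2\cosh(rS).
\]
They satisfy $4\le\kappa_*\le\kappa$.

\subsection{Logistic regression}

The likelihood and the regularized loss before round $t$ are
\[
p_t(\theta)=\prod_{s<t}\mu(x_s^\top\theta)^{X_s}\bigl(1-\mu(x_s^\top\theta)\bigr)^{1-X_s},
\qquad
\cL_t(\theta)=\lambda\|\theta\|^2-\log p_t(\theta).
\]
The loss has a unique minimizer $\hat\theta_t$ over $\RR^d$, and
\begin{equation}\label{eq:hess}
\nabla^2\cL_t(\theta)=2\lambda I+\sum_{s<t}\dot\mu(x_s^\top\theta)\,x_sx_s^\top .
\end{equation}

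\section{Main Results}

We state the lower bound first, as the benchmark, and then the guarantee for \MULog.

\subsection{Lower Bound}

\begin{theorem}[\citealp{liu2026}]\label{thm:lower}
Let $d\ge2$, $\kappa_0\ge4$ and $T\ge\kappa_0(d-1)^2$. There are an action set with unit-norm features in $\RR^d$ and a finite set $\Theta$ of parameters, each with $\kappa_*=\kappa_0$, such that every learner, possibly randomized, satisfies
\[
\max_{\theta_*\in\Theta}\mathbb E_{\theta_*}[\SR(\hat a)]\ge\frac{d}{32e^5\sqrt{\kappa_0T}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{Upper Bound for \MULog}

Algorithm~\ref{alg:mulog} restates \MULog{} with its confidence radii as inputs.\footnote{\citet{liu2026} display the loss threshold as $\beta_t$, but their proofs use $\beta_t^2$; we follow the proofs. Their Hessian formula corresponds to the penalty $\lambda\|\theta\|^2/2$ rather than the displayed $\lambda\|\theta\|^2$. Our results hold for either penalty: for the former, halve $\lambda$ in \eqref{eq:hess} and in the proof of Lemma~\ref{lem:cover}, leaving $Y_t$ unchanged.} As in the original, we assume that the maxima defining it are attained. If a confidence set becomes empty, the algorithm may continue arbitrarily.

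\begin{algorithm}[ht]
\caption{\MULog{} \citep{liu2026}}\label{alg:mulog}
\begin{algorithmic}[1]
\REQUIRE $\lambda>0$, $S>0$, radii $\beta_1,\dots,\beta_{T+1}>0$
\STATE $L_1=\lambda I$, $\cW_0=\mathbb B_d(S)$
\FOR{$t=1,\dots,T$}
\STATE $\cW_t=\{\theta\in\cW_{t-1}:\cL_t(\theta)-\cL_t(\hat\theta_t)\le\beta_t^2\}$
\STATE Choose $(A_t,\theta_t)\in\argmax_{a\in\cA,\,\theta\in\cW_t}\dot\mu(\phi(a)^\top\theta)\|\phi(a)\|_{L_t^{-1}}^2$ and observe $X_t$
\STATE $L_{t+1}=L_t+w_tx_tx_t^\top$, where $w_t=\min_{\theta\in\cW_t}\dot\mu(x_t^\top\theta)$
\ENDFOR
\STATE Form $\cW_{T+1}$ as in line 3 and take any $\tilde\theta\in\cW_{T+1}$
\STATE Recommend $\hat a\in\argmax_{a\in\cA}\phi(a)^\top\tilde\theta$
\end{algorithmic}
\end{algorithm}

Throughout, put
\[
Y_t=\log\Bigl(1+\frac{t\,r^2}{4d\lambda}\Bigr),\qquad Y=Y_T,\qquad
\beta=\max\{1,\beta_1,\dots,\beta_{T+1}\}.
\]
The analysis rests on the following deterministic fact.

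\begin{lemma}[Diameter lemma]\label{lem:diam}
For every $1\le t\le T+1$ and all $\theta,\theta'\in\cW_t$, we have $\|\theta-\theta'\|_{L_t}^2\le8\beta^2$.
\end{lemma}

\begin{theorem}[\MULog{} simple regret]\label{thm:main}
Let Assumptions~\ref{ass:feature} and~\ref{ass:param} hold, and let $\delta\in(0,1)$, $T\ge1$ and $\lambda>0$. Suppose that
\begin{equation}\label{eq:radius}
\beta_t^2\ge\lambda S^2+\log(1/\delta)+\tfrac d2\,Y_{t-1}\qquad(1\le t\le T+1).
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\SR(\hat a)\le14\,\beta\sqrt{\frac{d\min\{Y,12\}}{T\kappa_*}}+\frac{24\,\kappa\beta^2dY}{T}.
\end{equation}
\end{theorem}

To compare this with the original theorem, let $\iota_t=\log\max\{e\sqrt{1+t/(4d)},\,1/\delta\}$. The tuning of \citet{liu2026} is
\begin{equation}\label{eq:tuning}
\lambda=\max\Bigl\{1,\frac{2d\iota_T}{S}\Bigr\},\qquad
\rho_t=\Bigl(\frac12+S\Bigr)\sqrt\lambda+\frac{4d\iota_t}{\sqrt\lambda},\qquad
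\beta_t=\rho_t+\frac{\rho_t^2}{\sqrt\lambda}.
\end{equation}
With $\gamma=(4+4S)\rho_{T+1}+\sqrt{8S+8}\,\beta_{T+1}$ and $\Delta=\frac dT\log(1+\frac T{d\lambda})$, the formal statement of their Theorem~2, in their Appendix~C, reads
\begin{equation}\label{eq:formal}
\SR(\hat a)\le8\gamma\sqrt{\frac{\Delta}{\kappa_*}}
+\frac{8(\kappa\gamma)^{3/2}\Delta^{3/4}}{\sqrt{\kappa_*}}
+\Bigl(\frac{\kappa^3}8+4\Bigr)\gamma^2\Delta
+4(\kappa\gamma)^3\Delta^{3/2}.
\end{equation}
The version in their main text reads
\begin{equation}\label{eq:informal}
\SR(\hat a)\le\mathfrak c\,d\sqrt{\frac{\log(T/\delta)}{T\kappa_*}}
+\frac{\mathrm{poly}(d,\kappa,\log T,\log(1/\delta))}{T^{3/4}\sqrt{\kappa_*}},
\end{equation}
with $\mathfrak c$ universal. The leading term of \eqref{eq:formal} has an extra factor of order $\sqrt{\log T}$ and depends on $S$, so \eqref{eq:informal} is a separate claim. We obtain both.

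\begin{corollary}\label{cor:tuning}
Under Assumptions~\ref{ass:feature} and~\ref{ass:param}, for every $T\ge1$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] With the original tuning \eqref{eq:tuning},
\[
\SR(\hat a)\le5\gamma\sqrt{\Delta/\kappa_*}+3\kappa\gamma^2\Delta,
\]
which implies \eqref{eq:formal}. Moreover, \eqref{eq:informal} holds with constants depending only on $S$.
\item[(b)] With $\lambda=S^{-2}$ and $\beta_t^2=1+\log(1/\delta)+dY/2$,
\[
\SR(\hat a)\le70\,d\sqrt{\frac{\log(T/\delta)}{T\kappa_*}}+\frac{96\,\kappa d^2\log^2(eT/\delta)}{T},
\]
which implies \eqref{eq:informal} with universal constants.
\end{enumerate}
\end{corollary}

Part (b) retunes the radius as well as $\lambda$. Some retuning is necessary: under \eqref{eq:tuning}, the constant $\mathfrak c$ must grow with $S$ (Remark~\ref{rem:S}).

\section{Conclusions}

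The minimax guarantee for \MULog{} follows from three features of its design. Nested sublevel sets and least-slope weights give strong convexity in a norm that the algorithm knows. The uncertainty score bounds prediction error on the arcsine scale. Greedy sampling drives the squared score down to $O(d/T)$. The global constant $\kappa$ affects only how long it takes before the slopes allowed by the confidence set are comparable. We do not know whether the remaining $\sqrt{\log T}$, which comes from the confidence radius, can be removed by another tuning.

\appendix

\section{Regret Analysis of \MULog}

\subsection{The confidence sets}\label{app:conf}

The sets $\cW_t$ are nested, compact and convex, since each is the intersection of a ball with sublevel sets of continuous convex functions.

\begin{proof}[Proof of Lemma~\ref{lem:diam}]
If $\vartheta\in\cW_t$ and $s<t$, then $\vartheta\in\cW_s$, so $\dot\mu(x_s^\top\vartheta)\ge w_s$. By \eqref{eq:hess}, $\nabla^2\cL_t\succeq L_t$ on all of $\cW_t$. Thus $\cL_t-\frac12\|\cdot\|_{L_t}^2$ is convex on $\cW_t$, and its midpoint inequality reads
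\[
\frac18\|\theta-\theta'\|_{L_t}^2\le\frac{\cL_t(\theta)+\cL_t(\theta')}2-\cL_t\Bigl(\frac{\theta+\theta'}2\Bigr).
\]
All three losses lie in $[\cL_t(\hat\theta_t),\cL_t(\hat\theta_t)+\beta^2]$, so the right side is at most $\beta^2$.
\end{proof}

\begin{lemma}[Coverage]\label{lem:cover}
Under \eqref{eq:radius}, with probability at least $1-\delta$, we have $\theta_*\in\cW_t$ for all $t\le T+1$.
\end{lemma}

\begin{proof}
For each $\theta$, the likelihood ratio $p_t(\theta)/p_t(\theta_*)$ is a nonnegative martingale starting at $1$. So is its average over $\theta\sim\mathcal N(0,I/(2\lambda))$,
\[
M_t=\frac{(\lambda/\pi)^{d/2}}{p_t(\theta_*)}\int_{\RR^d}e^{-\cL_t(\theta)}\,d\theta .
\]
By \eqref{eq:hess}, $\nabla^2\cL_t\preceq V:=2\lambda I+\frac14\sum_{s<t}x_sx_s^\top$ everywhere. Hence $\cL_t(\theta)\le\cL_t(\hat\theta_t)+\frac12\|\theta-\hat\theta_t\|_V^2$, and evaluating the Gaussian integral gives
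\[
\log M_t\ge\cL_t(\theta_*)-\lambda\|\theta_*\|^2-\cL_t(\hat\theta_t)-\tfrac12\log\det\bigl(V/(2\lambda)\bigr).
\]
By \eqref{eq:amgm}, the log-determinant is at most $dY_{t-1}$. By Ville's inequality, with probability at least $1-\delta$ we have $M_t<1/\delta$ for all $t$. On that event \eqref{eq:radius} gives $\cL_t(\theta_*)-\cL_t(\hat\theta_t)\le\beta_t^2$ for all $t\le T+1$.
\end{proof}

\subsection{Proof of the regret bound (Theorem~\ref{thm:main})}\label{app:proof}

Work on the event of Lemma~\ref{lem:cover}; the rest is deterministic. Define
\[
u_t=\sup_{a\in\cA,\ \theta\in\cW_t}\dot\mu(\phi(a)^\top\theta)\|\phi(a)\|_{L_t^{-1}}^2,
\qquad
\eta=\frac1{4\kappa\beta^2}\le\frac1{16}.
\]
Since $\cW_t$ shrinks and $L_t$ grows, $u_t$ is nonincreasing. Also $u_1\le r^2/(4\lambda)$. We may assume that
\begin{equation}\label{eq:large}
6dY/T<\eta,
\end{equation}
because otherwise the last term of \eqref{eq:main} is at least $1$.

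\paragraph{Step 1: From uncertainty to regret.}
Let $g(z)=2\arcsin\sqrt{\mu(z)}$ and $F(y)=(1-\cos y)/2$. Then
\[
\mu=F\circ g,\qquad \dot g=\sqrt{\dot\mu},\qquad \dot F\circ g=\sqrt{\dot\mu},\qquad |\ddot F|\le1/2 .
\]
Fix an action with feature $x$. By the mean value theorem, for some $\vartheta$ on the segment $[\theta_*,\tilde\theta]\subseteq\cW_{T+1}$,
\[
|g(x^\top\tilde\theta)-g(x^\top\theta_*)|
=\sqrt{\dot\mu(x^\top\vartheta)}\;|x^\top(\tilde\theta-\theta_*)|
\le\sqrt{8\beta^2u_{T+1}}=:\varepsilon,
\]
where we used Cauchy--Schwarz in the $L_{T+1}$-norm and Lemma~\ref{lem:diam}. The action $\hat a$ maximizes $g(\phi(a)^\top\tilde\theta)$. Therefore $y_*=g(\phi(a_*)^\top\theta_*)$ and $\hat y=g(\phi(\hat a)^\top\theta_*)$ satisfy $0\le y_*-\hat y\le2\varepsilon$. Expanding $F$ at $y_*$, where its slope is $1/\sqrt{\kappa_*}$, gives
\begin{equation}\label{eq:regret}
\SR(\hat a)=F(y_*)-F(\hat y)\le\frac{2\varepsilon}{\sqrt{\kappa_*}}+\varepsilon^2
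=\beta\sqrt{\frac{32\,u_{T+1}}{\kappa_*}}+8\beta^2u_{T+1}.
\end{equation}

\paragraph{Step 2: Growth of the determinant.}
For $t\le T$ let $q_t=w_t\|x_t\|_{L_t^{-1}}^2$, so that $\det L_{t+1}=(1+q_t)\det L_t$. We claim that
\[
e\,q_t\ge\min\{u_t,\eta\}.
\]
If $8\beta^2\|x_t\|_{L_t^{-1}}^2>1$, then $w_t\ge1/\kappa$ gives $q_t>\eta/2$. Otherwise, by Lemma~\ref{lem:diam}, $x_t^\top\theta$ varies by at most $1$ over $\cW_t$. The selection rule and \eqref{eq:slope} then give $u_t=\dot\mu(x_t^\top\theta_t)\|x_t\|_{L_t^{-1}}^2\le e\,q_t$. This proves the claim.

Now take integers $m,k\ge1$ with $m+k\le T+1$, and put $v=\min\{u_{m+k},\eta\}$. For $m\le t<m+k$, the claim yields $\log(1+q_t)\ge\log(1+v/e)\ge v/(e+v)\ge v/3$. For the same $t$ we have $w_t\|x_t\|_{L_m^{-1}}^2\le u_m$, because $\cW_t\subseteq\cW_m$. Hence $L_m^{-1/2}L_{m+k}L_m^{-1/2}$ has trace at most $d+ku_m$, and \eqref{eq:amgm} gives
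\begin{equation}\label{eq:block}
k\min\{u_{m+k},\eta\}\le3\log\frac{\det L_{m+k}}{\det L_m}\le3d\log\Bigl(1+\frac{k\,u_m}d\Bigr).
\end{equation}

\paragraph{Step 3: Bounding the final uncertainty.}
Apply \eqref{eq:block} with $m=1$ and $k=\lceil T/2\rceil$, and write $n=1+\lceil T/2\rceil$. We get $\min\{u_n,\eta\}\le6dY/T$. By \eqref{eq:large},
\begin{equation}\label{eq:half}
u_t\le6dY/T<\eta\qquad(n\le t\le T+1).
\end{equation}

The remaining $\lfloor T/2\rfloor$ rounds remove the logarithm. We show by induction that $k\,u_{n+k}\le18d$ for every power of two $k\le\lfloor T/2\rfloor$. For $k=1$ this follows from \eqref{eq:half}. If it holds for $k$ and $2k\le\lfloor T/2\rfloor$, then \eqref{eq:half} and \eqref{eq:block} with $m=n+k$ give
\[
2k\,u_{n+2k}\le6d\log19<18d .
\]
For $T\ge2$ the largest such $k$ exceeds $T/4$, so $u_{T+1}\le72d/T$. For $T=1$ the same bound follows from \eqref{eq:half}.

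\paragraph{Step 4: Combining the bounds.}
We have shown that $u_{T+1}\le6d\min\{Y,12\}/T$. Substituting this in \eqref{eq:regret} proves \eqref{eq:main}, since $\sqrt{192}\le14$ and $48\le24\kappa$. \qed

\subsection{The two tunings (Corollary~\ref{cor:tuning})}

It remains to substitute parameters into Theorem~\ref{thm:main}. Since $1/T\le\kappa/(T^{3/4}\sqrt{\kappa_*})$, any term of the form $\mathrm{poly}/T$ is admissible in \eqref{eq:informal}. In particular, \eqref{eq:informal} is trivial when $T<\kappa$.

\begin{proof}[Proof of (a)]
Expanding the square gives $\beta_t^2\ge\rho_t^2\ge\lambda S^2+4d\iota_t$. We have $\iota_t\ge\log(1/\delta)$, and $\iota_t\ge Y_t/2$ because $\lambda\ge1\ge r$. So \eqref{eq:radius} holds. Moreover $\beta=\beta_{T+1}\le\gamma/\sqrt8$ and $dY/T\le\Delta$, so \eqref{eq:main} gives the displayed bound. That bound implies \eqref{eq:formal}, because $3\kappa\le\kappa^3/8+4$ for $\kappa\ge4$.

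For \eqref{eq:informal}, assume $T\ge\kappa\ge4$. Then $\iota_{T+1}\le2\iota_T\le4\log(T/\delta)$. From $\lambda\ge2d\iota_T/S$ we get $\rho_{T+1}\le(\frac12+5S)\sqrt\lambda$, and so
\[
\beta^2\le(2+5S)^4\lambda\le2(2+5S)^4(1+2/S)\,d\log(T/\delta).
\]
Insert this and $Y\le\log(1+T)$ in \eqref{eq:main}, bounding the minimum by $12$.
\end{proof}

\begin{proof}[Proof of (b)]
Condition \eqref{eq:radius} is immediate. If $T<\kappa$, the claimed bound exceeds $1$. Otherwise $T\ge\kappa\ge4+r^2S^2$, so $Y\le2\log T$ and
\[
\beta^2\le1+\log(1/\delta)+d\log T\le2d\log(T/\delta).
\]
Insert these in \eqref{eq:main} and use $14\sqrt{24}\le70$.
\end{proof}

\begin{remark}[Dependence on $S$ under the original tuning]\label{rem:S}
This remark is not used in any proof. Take $d=1$, features $\pm1$, $\delta=1/4$, a fixed $S\ge16$, large $T$, and $\theta_*=\sqrt{S\log T/T}$. The tuning \eqref{eq:tuning} has $\beta_t^2\ge\lambda S^2\ge S\log T$. After flipping the rewards of action $-1$, the observations are i.i.d.\ with mean $\mu(\theta_*)$. Let $\bar X_j$ be the average of the first $j$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $2j(\bar X_j-\mu(\theta_*))^2\le\log(4T)$ for all $j\le T$. On that event, with $\mathrm{kl}$ the Bernoulli relative entropy,
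\[
\cL_{j+1}(0)-\cL_{j+1}(\hat\theta_{j+1})\le j\,\mathrm{kl}(\bar X_j,\tfrac12)\le4j(\bar X_j-\tfrac12)^2\le4\log(4T)+\tfrac12T\theta_*^2\le S\log T .
\]
So $0\in\cW_{T+1}$, and the algorithm may choose $\tilde\theta=0$ and recommend $-1$. The regret is then $\tanh(\theta_*/2)\sim\frac12\sqrt{S\log T/T}$. Letting $T\to\infty$ shows that \eqref{eq:informal} requires $\mathfrak c\ge\sqrt S$ under this tuning.
\end{remark}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the family and the Assouad argument of \citet{liu2026}. Put $n=d-1$, $h=\sqrt{\kappa_0/T}/(4e^3)$ and $\varepsilon=nh/2$, and choose $m\ge0$ with $\dot\mu(m)=1/\kappa_0$. Index actions and parameters by $u,v\in\{\pm1\}^n$:
\[
\phi(u)=\frac1{\sqrt2}\Bigl(1,\frac u{\sqrt n}\Bigr),\qquad
\theta_v=\sqrt2\Bigl(m-\varepsilon,\frac{\varepsilon v}{\sqrt n}\Bigr).
\]
Then $\|\phi(u)\|=1$, $\|\theta_v\|^2\le2(m^2+2)$, and $\phi(u)^\top\theta_v=m-hH(u,v)$, where $H$ is Hamming distance. So action $v$ is optimal under $\theta_v$, and $\kappa_*=\kappa_0$. Since $nh\le1/(4e^3)<\log2$, inequality \eqref{eq:slope} gives $1/(2\kappa_0)\le\dot\mu\le2/\kappa_0$ on $[m-nh,m]$. In particular, recommending $\hat u$ under $\theta_v$ costs at least $hH(\hat u,v)/(2\kappa_0)$.

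Let $v,v'$ differ only in coordinate $i$. The logits $z,z'$ of any action under these two parameters differ by $h$, so
\[
\mathrm{kl}(\mu(z),\mu(z'))=\int_z^{z'}\bigl(\mu(s)-\mu(z)\bigr)\,ds\le\frac{h^2}{\kappa_0}.
\]
By the chain rule, the two laws of the whole interaction, including the recommendation, have relative entropy at most $Th^2/\kappa_0\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence
\[
\mathbb P_v(\hat u_i\ne v_i)+\mathbb P_{v'}(\hat u_i\ne v_i')\ge1/2 .
\]
Averaging over $v$ and summing over $i$, the mean Hamming error is at least $n/4$. The mean regret is therefore at least
\[
\frac{hn}{8\kappa_0}=\frac{d-1}{32e^3\sqrt{\kappa_0T}}\ge\frac d{32e^5\sqrt{\kappa_0T}}.\qedhere
\]
\end{proof}

\end{document}
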